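# Phase Unmixing Without Lifting: No Spurious Local Minima down to the Identifiability Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase unmixing asks for the phases of $K$ complex sources, given their magnitudes and $M$ linear mixtures. We study its non-convex least-squares formulation for large Gaussian mixing matrices. Above an explicit ratio $M/K$, determined by the distribution of the magnitudes, every local minimum lies within a constant times the noise level of the true sources. For sufficiently super-Gaussian sources this ratio is exactly $1/2$, below which the sources are not identifiable. Alternated minimization with a saddle-escaping step then separates up to $(2-\epsilon)M$ sources from any starting point. The semidefinite relaxation provably fails near this limit, whatever the magnitudes.

**Keywords:** Informed Source Separation, Non-Convex Optimization, Random Landscapes

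## 1. Introduction

In one time-frequency bin, an array of $M$ sensors that picks up $K$ complex sources delivers the vector
$$y=As_0+n, \tag{1}$$
with mixing matrix $A\in\mathbb C^{M\times K}$ and noise $n$. In *phase unmixing*, introduced by Deleforge and Traonmilin [1], both $A$ and the positive magnitudes $b=|s_0|$ are given. The phases are sought by solving
$$\min_s\ f(s)=\tfrac12\|As-y\|^2\quad\text{s.t.}\quad |s_k|=b_k,\ \ k=1,\dots,K. \tag{$\Phi$LS}$$
There are $2M$ real equations for $K$ real unknowns. One may thus hope to separate almost $2M$ sources, twice as many as a linear filter can.

Two iterative solvers were proposed in [1]: coordinate descent (PhUnAlt) and a semidefinite relaxation (PhUnLift). For $K\le M$, the error of PhUnLift was shown to be $O(\|n\|)$. The under-determined case $K>M$ was left open. Experiments in small dimensions favored lifting, because PhUnAlt was trapped by local minima.

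In this paper, we show that these local minima disappear in large systems. We prove an $O(\|n\|)$ error bound for *all* local minima of ($\Phi$LS) once $M/K$ exceeds an explicit threshold. We then show that this threshold equals $1/2$ for a class of super-Gaussian source distributions. Finally, we show that PhUnLift needs a ratio strictly above $1/2$. Close to the identifiability limit, local search therefore succeeds on problems that lifting does not solve.

**Related work.** Problem ($\Phi$LS) is also known as unit-modulus least squares. Projected gradient descent is known to converge to its set of stationary points [2], and linearly near a strict local minimum [3]. Neither result excludes spurious minima. The benign-landscape theorems of [4] for phase retrieval and [5] for phase synchronization hold away from the information limits of those problems.

Our main computation is a smoothed form of the Kac–Rice method, which was developed for empirical risks in [6, 7, 8]. The idea that such first-moment bounds can also exclude *approximate* critical points comes from Huang and Sellke [9]. They re-randomize the landscape, whereas we use a direct volume estimate. Unequal powers are also known to bring efficient decoders to capacity in sparse superposition codes [10].

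## 2. The Landscape of Phase Unmixing

We parametrize each circle $|s_k|=b_k$ by its arc length $x_k$. Let $\Omega=\mathrm{Diag}(s_k/b_k)$ and $r=As-y$. The gradient $g$ and the Hessian $H$ of $f$ are given by
$$\Omega^*A^*r=-\ell+ig,\qquad H=\mathrm{Re}(\Omega^*A^*A\Omega)+\Lambda, \tag{2}$$
where $\ell,g\in\mathbb R^K$, $\Lambda=\mathrm{Diag}(\lambda_k)$ and $\lambda_k=\ell_k/b_k$. We let $K\to\infty$ under the following assumption, and "w.h.p." means with probability tending to one.

**(H)** $M/K\to\delta\in(0,\infty)$, and the entries of $A$ are i.i.d. $\mathcal{CN}(0,1/M)$. The vector $s_0$ is deterministic, with arbitrary phases. The empirical law of the $b_k$ converges weakly to the law of a random variable $B>0$. The empirical means of $b_k^2$ and $|\log b_k|$ converge to $\mathbb EB^2<\infty$ and $\mathbb E|\log B|<\infty$.

The conditions on $b$ hold almost surely for i.i.d. copies of $B$.

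**An explicit threshold.** For $0<\alpha\le3/4$, $0\le\beta\le1$ and $\gamma>0$, define
$$Q=(1-\rho)^2+2\big[\alpha-(1-\beta)(1-\rho)\big](1-\cos\theta),$$
$$G_{\alpha,\beta}(\gamma)=\frac\gamma\pi\int_{-\pi}^{\pi}\!\int_0^\infty\rho\,\exp\Big(-\frac\beta\rho-\gamma Q\Big)\,d\rho\,d\theta,\qquad D_{\alpha,\beta}=\log\frac1\alpha-2\beta .$$
For $\alpha<3/4$, call $\beta$ *admissible* if $D_{\alpha,\beta}>0$. For $\alpha=3/4$, only $\beta=0$ is admissible. Set
$$\delta_\star(B)=\max\left\{\frac12,\ \sup_{\sigma>0,\ 0<\alpha\le3/4}\ \inf_{\beta\text{ admissible}}\frac{\mathbb E\log G_{\alpha,\beta}(B^2/\sigma^2)}{D_{\alpha,\beta}}\right\}. \tag{3}$$
All proofs are in the supplementary material below.

**Theorem 1.** *Assume (H) and $\delta>\delta_\star(B)$. There are $c,C>0$, depending only on $\delta$ and the law of $B$, such that w.h.p., for every noise vector $n$ and every feasible $s$,*
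$$H(s)\succeq-cI\quad\Longrightarrow\quad\|s-s_0\|\le C\big(\|n\|+\|g(s)\|\big). \tag{4}$$

Thus every local minimum is within $C\|n\|$ of $s_0$, even if the noise is chosen after seeing $A$. Without noise, $s_0$ is the only local minimum, and every other critical point has a Hessian eigenvalue below $-c$.

**Reaching the identifiability limit.** If $2M<K$, the differential of $s\mapsto As$ along the torus at $s_0$ is almost surely onto $\mathbb R^{2M}$. The exact solutions near $s_0$ then form a manifold of dimension $K-2M$. No method can therefore work for $\delta<1/2$. The next result shows that this limit is attained.

**Theorem 2.** *There are absolute constants $c_\star,C_\star>0$ with the following property. Let $F(x)=\mathbb P(B^2\le x)$, and suppose that for some $\Delta\ge0$,*
$$F(2x)\le(1+c_\star)F(x)+\Delta\qquad\text{for all }x>0. \tag{5}$$
*Then $\delta_\star(B)\le\frac12+C_\star\Delta$. In particular, if $\Delta=0$, then (4) holds for every $\delta>1/2$.*

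Here are three situations covered by (5).

- *Super-Gaussian sources.* If $B^2$ is Gamma distributed with shape $k$, then $F(2x)\le2^kF(x)$. So $\delta_\star=1/2$ for every $k\le\log_2(1+c_\star)$. Gamma laws with small shape are used as models of speech spectra [11].
- *Designed mixtures.* Condition (5) is preserved when $B$ is multiplied by an independent positive variable. An encoder that applies random gains of the above type thus reaches $1/2$ for any i.i.d. sources satisfying (H). Bound (4) then concerns the weighted sources.
- *Wide dynamic range.* If $\log B$ has a density bounded by $\Delta$, then (5) holds. For log-normal magnitudes with log-standard deviation $\varsigma$, this gives $\delta_\star\le\frac12+O(1/\varsigma)$.

**Alternated minimization.** Since (4) covers approximate critical points, it yields a running-time guarantee. Let $L$ bound the operator norms of the second and third derivatives of $f$. When $\|A\|\le3$, it can be taken polynomial in $K$, $\|y\|$, $\|b\|$ and $1/\min_kb_k$. The constant $c$ below is that of Theorem 1, or any smaller number.

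> **Algorithm 1: PhUnAlt with curvature steps**
>
> **Input:** $y$, $A$, $b$, any feasible $s$, a tolerance $\varepsilon$. **Repeat:**
> 1. If $H$ has a unit eigenvector $u$ with eigenvalue below $-c$, choose its sign so that $g^Tu\le0$ and set $x:=x+(c/L)u$.
> 2. Otherwise, if $\|g\|>\varepsilon$, minimize $f$ exactly over the coordinate with the largest $|g_k|$. This is the closed-form update of [1].
> 3. Otherwise, return $\hat s:=s$.

**Corollary 1.** *Under the assumptions of Theorem 1, w.h.p. and from every starting point, Algorithm 1 returns $\hat s$ with $\|\hat s-s_0\|\le C(\|n\|+\varepsilon)$. The number of iterations is polynomial in $K$, $\|y\|$, $\|b\|$, $1/\min_kb_k$ and $1/\varepsilon$. If $n=0$, then $1/\varepsilon$ can be replaced by $\log(1/\varepsilon)$.*

**Comparison with the lifting scheme.** PhUnLift minimizes $\mathrm{tr}([A,-y]^*[A,-y]X)$ over $X\succeq0$ with diagonal $(b_1^2,\dots,b_K^2,1)$. It returns the phases of the last column of $X$.

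**Theorem 3.** *There is an absolute constant $\delta_1>1/2$ with the following property. Let $A$ be as in (H) with $1/2<\delta<\delta_1$, let $n=0$, and let the positive magnitudes be arbitrary. Then w.h.p. PhUnLift has an optimal solution whose phases differ from those of $s_0$.*

For sources satisfying (5) with $\Delta=0$, Algorithm 1 thus converges to $s_0$ throughout the range $1/2<\delta<\delta_1$, where the relaxation does not determine $s_0$.

## 3. Conclusion

Above the ratio (3), ($\Phi$LS) has no spurious local minima and is stable to noise. For sufficiently super-Gaussian sources, local search is optimal in the number of sensors and strictly better than lifting.

The constants $c_\star$, $C_\star$ and $\delta_1$ were not evaluated. We also did not prove $\delta_\star<1$ for equal magnitudes or for complex Gaussian sources. Coarse quadrature of (3) at a few parameter values suggests bounds near $0.8$ and $2/3$ for these two cases. These figures are not proved and are used nowhere. Whether (3) is sharp when it exceeds $1/2$ is also open.

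## Supplementary Material

We use standard facts on Gaussian concentration, nets and extreme singular values [12]. Throughout, $\delta>1/2$. Hence, outside an exponentially unlikely event, $\|A\|\le3$ and $\|Ax\|\ge c_0\|x\|$ for all *real* $x$, where $c_0=c_0(\delta)>0$.

Absorbing the true phases into the columns of $A$, we assume $s_0=b$. Write $s_k=b_k\exp(i\theta_k)$ with $|\theta_k|\le\pi$, and
$$e=s-s_0,\qquad p_k=b_k(1-\cos\theta_k)=\frac{|e_k|^2}{2b_k},\qquad q_k=b_k\sin\theta_k .$$
Then $e=-p+iq$ and $\Omega^*e=p+iq$. By (2),
$$\mathrm{Re}(r^*Ae)=-\tfrac12\sum_k\lambda_k|e_k|^2+g^Tq. \tag{6}$$

### A. Proof of Theorem 1

We treat points near $s_0$ and points far from $s_0$ separately.

**Lemma 1 (near points).** *There are $\epsilon_0,C>0$ such that, w.h.p., the conditions $\|e\|,\|n\|\le\epsilon_0\sqrt K$ and $H\succeq-\epsilon_0I$ imply $\|e\|\le C(\|n\|+\|g\|)$.*

*Proof.* Let $\tau_0=1-1/(2\delta)>0$ and let $\eta>0$ be small. Constants in $O(\cdot)$ depend only on $\delta$.

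View $\mathbb C^M$ as $\mathbb R^{2M}$. For an index set $J$ with complement $T$, let $\Pi$ be the real orthogonal projection onto $(iA\mathbb R^T)^\perp$. It is independent of the columns in $J$. So for a fixed unit $v\in\mathbb C^J$, the variable $2M\|\Pi Av\|^2$ is $\chi^2$ with $2M-|T|$ degrees of freedom. A union bound over sets and nets gives $\eta'>0$ such that, w.h.p.,
$$\big|\,\|\Pi Av\|^2-\tau_0\|v\|^2\big|\le\eta\|v\|^2\qquad\text{for all }|J|\le\eta'K,\ v\in\mathbb C^J. \tag{7}$$

Take $J=\{k:|\theta_k|>\eta\text{ or }|\lambda_k|>\eta\}$. We have $|e_k|\ge b_k|\theta_k|/2$ and $\|\ell\|\le3\|r\|\le12\epsilon_0\sqrt K$. All but $\eta'K/2$ magnitudes exceed a positive constant. Hence $|J|\le\eta'K$ if $\epsilon_0\le\eta$ is small enough.

Fix $k\in J$ and let $a=iA_{:,k}\,s_k/b_k$. Choose a real $x$ supported on $T\cup\{k\}$, with $x_k=1$ and $iAx_T=-(I-\Pi)a$. Then $\|x\|=O(1)$ and $iA\Omega x=\Pi a+iA(\Omega-I)x_T$. By (7), $\|A\Omega x\|^2\le\tau_0+O(\eta)$. The inequality $x^THx\ge-\eta\|x\|^2$ therefore gives
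$$\lambda_k\ge-\tau_0-O(\eta).$$

Suppose that $\|n\|+\|g\|<\eta\|e\|$. Since $\|r\|^2=\mathrm{Re}(r^*Ae)-\mathrm{Re}(r^*n)$, identity (6) yields
$$\|r\|^2\le\tfrac12\tau_0\|e_J\|^2+O(\eta)\|e\|^2 .$$
On the other hand, $r=Ae_J+iAq_T-Ap_T-n$ and $\|p_T\|\le\eta\|e\|$. So (7) yields
$$\|r\|^2\ge\|\Pi r\|^2\ge\tau_0\|e_J\|^2-O(\eta)\|e\|^2 .$$
Thus $\|e_J\|$ and $\|r\|$ are $O(\sqrt\eta)\|e\|$. So is $\|q_T\|\le\|Aq_T\|/c_0$, by the expression for $r$. Hence $\|e\|=O(\sqrt\eta)\|e\|$, which is absurd for small $\eta$. The lemma holds with $C=1/\eta$. ∎

For far points we need the spectrum of $H$. We use the Marchenko–Pastur theorem in the following form [13]. Let $\Gamma\in\mathbb R^{2M\times K}$ have i.i.d. $\mathcal N(0,1/(2M))$ entries. Let $\Lambda$ be deterministic and diagonal, with empirical law converging to that of a real variable $\lambda$. Then the spectral law of $\Lambda+\Gamma^T\Gamma$ converges in probability to a law $\nu$, whose Stieltjes transform $m(z)=\int(x-z)^{-1}d\nu(x)$ satisfies
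$$m(z)=\mathbb E\frac1{\lambda+\tau(z)-z},\qquad\tau(z)=\frac1{1+m(z)/(2\delta)},\qquad\mathrm{Im}\,z>0. \tag{8}$$

**Lemma 2 (uniform spectral law).** *Outside an exponentially unlikely event, the following holds for all diagonal unitary $\Omega$ and all real diagonal $\Lambda$, which may depend on $A$. Along any sequence on which the empirical law of $\Lambda$ converges to that of $\lambda$, the spectral law of $\Lambda+\mathrm{Re}(\Omega^*A^*A\Omega)$ converges to $\nu$.*

*Proof.* For fixed $\Omega$, the matrix $\mathrm{Re}(\Omega^*A^*A\Omega)$ is distributed as $\Gamma^T\Gamma$. Let $\phi$ be bounded and 1-Lipschitz. On $\{\|A\|\le3\}$, the statistic $K^{-1}\mathrm{tr}\,\phi(\Lambda+\mathrm{Re}(\Omega^*A^*A\Omega))$ is $O(1/K)$-Lipschitz in the standardized entries of $A$. Extend it to all $A$ with the same constant. As in [14], the extension is within $K^{-1/4}$ of its median, except with probability $2\exp(-c'K^{3/2})$.

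Take a union bound over the first $K$ functions of a countable convergence-determining family, all $\Omega$ with $\Omega^K=I$, and all $\Lambda$ with entries in $K^{-1}\mathbb Z\cap[-K,K]$. There are $\exp(O(K\log K))$ choices. Rounding a sequence $(\Omega,\Lambda)$ as in the statement to this grid changes the matrix by a term of norm $O(1/K)$ and a term of rank $o(K)$. The corresponding medians converge to $\int\phi\,d\nu$ by the theorem just quoted. ∎

**Lemma 3 (positive spectra).** *Suppose that $\mathbb E\log(1+|\lambda|)<\infty$, that $\mathbb P(\lambda<0)>0$, and that $\nu$ is supported on $[0,\infty)$. Then there is $\tau\in(0,1)$ such that $\lambda>-\tau$ almost surely,*
$$\mathbb E\frac{\tau}{\lambda+\tau}=2\delta(1-\tau), \tag{9}$$
*and, for every $\tau'\ge\tau$,*
$$\int\log x\,d\nu\le\mathbb E\log(\lambda+\tau')+2\delta(\tau'-1-\log\tau'). \tag{10}$$

*Proof.* The function $m$ extends analytically to the negative axis, where it is positive and increasing. So $\tau_t:=\tau(-t)$ increases continuously from some $\tau\in[0,1)$ to $1$ as $t$ runs over $(0,\infty)$.

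The map $\omega(z)=z-\tau(z)$ has positive derivative on $(-\infty,0)$ and maps this interval onto $(-\infty,-\tau)$. By (8), the Stieltjes transform of $\lambda$ equals $m\circ\omega^{-1}$ just above $(-\infty,-\tau)$. It therefore has continuous real boundary values there, and Stieltjes inversion gives $\lambda\ge-\tau$. In particular $\tau>0$, and (8) extends to $z=-t$:
$$\mathbb E(\lambda+t+\tau_t)^{-1}=m(-t)=2\delta(1/\tau_t-1).$$
Monotone convergence as $t\downarrow0$ proves (9), and hence $\lambda>-\tau$.

Put $\Psi(t,u)=\mathbb E\log(\lambda+t+u)+2\delta(u-1-\log u)$. The last display says that $\partial_u\Psi(t,\tau_t)=0$. So $\Psi(t,\tau_t)$ and $\int\log(x+t)\,d\nu$ both have derivative $m(-t)$. Both are $\log t+o(1)$ at infinity, so they are equal. Letting $t\downarrow0$ gives equality in (10) at $\tau'=\tau$.

Finally, $\Psi(0,\cdot)$ is nondecreasing on $[\tau,\infty)$. Indeed, $\partial_u\Psi(0,\tau_t)\ge\partial_u\Psi(t,\tau_t)=0$, and clearly $\partial_u\Psi(0,u)\ge0$ for $u\ge1$. ∎

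**Lemma 4 (far points).** *Let $\delta>\delta_\star(B)$ and $\epsilon_0>0$. There is $\epsilon>0$, depending only on $\delta$, $\epsilon_0$ and the law of $B$, such that w.h.p. no pair $(s,n)$ satisfies*
$$\|e\|\ge\epsilon_0\sqrt K,\qquad\|n\|+\|g\|\le\epsilon\sqrt K,\qquad H\succeq-\epsilon I. \tag{11}$$

*Proof.* We show that one such point forces a large volume of points with small gradient, while the expected volume of such points is exponentially smaller.

**Step 1: far points have large residuals.** For small $\kappa_0$, the feasible torus has a $\kappa_0\sqrt K$-net of size at most $\prod_k(1+\pi b_k/\kappa_0)\le(C/\kappa_0)^K$. A net point with $\|e\|\ge\epsilon_0\sqrt K/2$ satisfies $\|Ae\|\le4\kappa_0\sqrt K$ with probability at most $(C\kappa_0/\epsilon_0)^{2M}$. Since $2\delta>1$, we can fix $\kappa_0$ so that, outside an exponentially unlikely event,
$$\|e\|\ge\epsilon_0\sqrt K\quad\Longrightarrow\quad\|Ae\|\ge\kappa_0\sqrt K .$$

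**Step 2: localization.** Suppose the lemma fails for every $\epsilon=1/j$. A diagonal choice gives a sequence of instances satisfying (H), with $\epsilon=\epsilon_K\to0$, on which (11) has a solution with probability at least $1/K$. We may assume $\epsilon\ge K^{-1/2}$. We discard the exponentially unlikely events above.

From now on $r,\ell,g,H$ denote the *noiseless* quantities, so $r=Ae$. Removing the noise changes $-\ell+ig$ by at most $3\|n\|$ in norm. A solution of (11) therefore has $\|g\|\le3\epsilon\sqrt K$.

The *profile* of a point $s$ consists of the ratio $\|r\|^2/\|e\|^2$ and the empirical law of $(b_k,\theta_k,\ell_k)$, with $\theta_k$ viewed on the circle. By Step 1 and the bound $\|\ell\|\le C\sqrt K$, the profiles of solutions lie in a compact metric space on which the ratio is bounded away from zero. By the pigeonhole principle, along a subsequence, there are a limit profile $(\kappa,\mu)$ and events $\mathcal E_K$ of probability $\exp(-o(K))$ on which some solution has a profile within $o(1)$ of $(\kappa,\mu)$. The limits below hold for every choice of such solutions, so they are uniform on $\mathcal E_K$.

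Let $(B,\theta,\ell)\sim\mu$, and put $\lambda=\ell/B$ and $|e|^2=2B^2(1-\cos\theta)$. By (H) and $\|\ell\|\le C\sqrt K$, the quantities $|e_k|^2$, $\lambda_k|e_k|^2=2\ell_kp_k$ and $\log(1+|\lambda_k|)$ are uniformly integrable under the empirical laws. Thus $\mathbb E|e|^2\ge\epsilon_0^2$, and (6) gives
$$\mathbb E\,\lambda|e|^2=-2\kappa\,\mathbb E|e|^2<0. \tag{12}$$
By Lemma 2, the noisy and noiseless Hessians have the same limiting spectral law $\nu$. By (11), $\nu$ is supported on $[0,\infty)$, so Lemma 3 applies.

**Step 3: one solution forces a volume of points with small gradient.** Let $\varphi$ be the density of $\mathcal N(0,\epsilon I_K)$, and fix $t>0$. Work on $\mathcal E_K$, at a solution $s$ as above, and put $R=(|H|+tI)^{-1}$.

Draw $h\sim\varphi$ and move the arc-length coordinates by $u=Rh$. The angles move by $\phi_k=u_k/b_k$. Let $W=\Omega^*A^*A\Omega$ and let $\circ$ denote the entrywise product. The vector $-\ell+ig$ becomes
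$$\exp(-i\phi)\circ\Big(-\ell+ig+W\big[b\circ(\exp(i\phi)-1)\big]\Big). \tag{13}$$
Put $m_k=\min(2,|\phi_k|)$. We have $|\exp(i\phi_k)-1|\le m_k$ and $|\exp(i\phi_k)-1-i\phi_k|\le m_k|\phi_k|$. So the new gradient $\tilde g$ satisfies
$$\|\tilde g-Hu\|\le\|g\|+9\|m\circ u\|+\|m\circ\Lambda u\|+\|m\circ Wu\| .$$

Now $\|R\|\le1/t$, $\|WR\|\le9/t$ and $\|\Lambda R\|\le\|HR\|+9/t\le1+9/t$. The coordinates of $u$, $Wu$ and $\Lambda u$ are therefore centered Gaussians of variance $O_t(\epsilon)$. Also $\mathrm{Var}\,\phi_k\le\epsilon/(tb_k)^2$, so (H) gives
$$\sum_k(\mathbb E_hm_k^4)^{1/2}=o(K),\qquad\sum_k\mathbb E_h\log(1+|\phi_k|)=o(K).$$
By the Cauchy–Schwarz and Markov inequalities, with probability at least $1/2$ over $h$,
$$\|h\|\le2\sqrt{\epsilon K},\qquad\|\tilde g\|\le\|h\|+o(\sqrt{\epsilon K}),\qquad\sum_k\log(1+|\phi_k|)=o(K). \tag{14}$$

For these $h$ we have $\varphi(\tilde g)\ge\varphi(h)\exp(-o(K))$. By (13) and (14), the new profile is still within $o(1)$ of $(\kappa,\mu)$.

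The map from these $h$ to the torus is at most $\exp(o(K))$-to-one. Indeed, a preimage is determined by the integers $w_k$ nearest to $\phi_k/(2\pi)$, and $\sum_k\log(1+|w_k|)=o(K)$. For every fixed $j\ge2$, the number of such vectors is at most $\exp(o(K))\big(\sum_{w\in\mathbb Z}(1+|w|)^{-j}\big)^K$. The last sum tends to $1$ as $j\to\infty$.

The ordered eigenvalues of $H$ are within $9$ of those of $\Lambda$. Uniform integrability thus gives $K^{-1}\log\det R\to-\int\log(x+t)\,d\nu$.

Let $\mathcal R$ be the set of points of the torus with $\|\ell\|\le C\sqrt K$, $\|g\|\le3\sqrt{\epsilon K}$ and profile within a suitable deterministic $o(1)$ of $(\kappa,\mu)$. Changing variables from $h$ to $x$, and using $\mathbb P(\mathcal E_K)=\exp(-o(K))$, we obtain
$$\mathcal I:=\mathbb E_A\int_{\mathcal R}\varphi(g)\,dx\ \ge\ \exp\Big(-K\!\int\log(x+t)\,d\nu-o(K)\Big). \tag{15}$$

**Step 4: an upper bound on $\mathcal I$.** Fix a point of the torus. Let $\tilde e=p+iq$, and let $P$ be the complex orthogonal projection onto $\tilde e^\perp$. The ratio $\hat\kappa=\|r\|^2/\|e\|^2$ has a Gamma density, equal near $\kappa$ to $\exp(M(1-\hat\kappa+\log\hat\kappa)+o(K))$. Given $r$, Gaussian conditioning gives
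$$-\ell+ig=\hat\kappa\tilde e+P\xi,\qquad\xi\sim\mathcal{CN}(0,\hat vI_K),\qquad\hat v=\hat\kappa\|e\|^2/M .$$
On $\mathcal R$ we have $\hat v\to v:=\kappa\,\mathbb E|e|^2/\delta>0$.

The component $(I-P)\xi$ is independent of $P\xi$. We may thus impose $\|(I-P)\xi\|\le1$ at the cost of a constant factor. Then $-\ell'+ig':=\hat\kappa\tilde e+\xi$ is within distance $1$ of $-\ell+ig$. Since $\epsilon\ge K^{-1/2}$, we have $\varphi(g)\le\varphi(g')\exp(o(K))$ on $\mathcal R$.

The density of $(\ell',g')$ is $(\pi\hat v)^{-K}\exp(-\|\xi\|^2/\hat v)$. By Pythagoras,
$$\|\xi\|^2\ge\|P\xi\|^2\ge\|\ell'\|^2-\hat\kappa^2\|e\|^2-o(K),\qquad\text{and}\qquad\hat\kappa^2\|e\|^2/\hat v=M\hat\kappa .$$
Integrating out $g'$ and $\hat\kappa$ gives
$$\mathcal I\le\exp\big(M(1+\log\kappa)+o(K)\big)\int\prod_k\frac{b_k}{\pi v}\exp(-\ell_k'^2/v)\,d\theta_k\,d\ell_k' .$$
The integral runs over configurations whose empirical law is within $o(1)$ of $\mu$.

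Apply the upper bound in Sanov's theorem [15], whose Chernoff proof needs only the convergence of the empirical law of $b$. Then bound the relative entropy of $\mu$, conditionally on $B$, by the Gibbs variational inequality. Combining the result with (15) and letting $t\downarrow0$, we get, for every $\mu$-integrable function $\chi(B,\theta,\ell)$,
$$0\le\delta(1+\log\kappa)+\int\log x\,d\nu-\mathbb E\chi+\mathbb E\log\iint\frac{B}{\pi v}\exp\Big(\chi-\frac{\ell^2}v\Big)d\theta\,d\ell. \tag{16}$$

**Step 5: choice of $\chi$.** With $\tau$ from Lemma 3, set
$$\tau'=\max\big(\tau,\sqrt{4\kappa/3}\big),\quad\alpha=\frac\kappa{\tau'^2}\le\frac34,\quad\sigma^2=\frac v{\tau'^2},\quad\rho=1+\frac\lambda{\tau'},\quad w=\frac{|e|^2}{\sigma^2}.$$
Since $\delta>\delta_\star(B)$, some admissible $\beta$ satisfies
$$\mathbb E\log G_{\alpha,\beta}(B^2/\sigma^2)<\delta D_{\alpha,\beta}. \tag{17}$$
Either $\tau'=\tau$, or $\alpha=3/4$ and $\beta=0$. So the definition of $v$, (12) and (9) give
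$$\mathbb Ew=\delta/\alpha,\qquad\mathbb E(1-\rho)w=2\delta\tau',\qquad\beta\,\mathbb E\rho^{-1}=2\delta\beta(1-\tau').$$
On $\{\rho>0\}$, which has full $\mu$-measure, take
$$\chi=\log(\lambda+\tau')-\beta/\rho+\big[(1-\beta)(1-\rho)-\alpha\big]w,$$
and put $\chi=-\infty$ elsewhere. This function is $\mu$-integrable by (9) and Step 2, and
$$\mathbb E\chi=\mathbb E\log(\lambda+\tau')+2\delta\tau'-2\delta\beta-\delta .$$
The substitution $\ell=\tau'B(\rho-1)$ turns the double integral in (16) into $G_{\alpha,\beta}(B^2/\sigma^2)$. Using (10), inequality (16) becomes
$$0\le\delta\log\alpha+2\delta\beta+\mathbb E\log G_{\alpha,\beta}(B^2/\sigma^2).$$
This contradicts (17). ∎

*Proof of Theorem 1.* Take $\epsilon_0$ from Lemma 1, then $\epsilon\le\epsilon_0$ from Lemma 4, and let $c=\epsilon$. If $\|n\|+\|g\|>\epsilon\sqrt K$, then (4) follows from $\|e\|\le2\|b\|=O(\sqrt K)$. Otherwise, Lemma 4 gives $\|e\|<\epsilon_0\sqrt K$, and Lemma 1 applies. ∎

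### B. Proof of Theorem 2

At a given scale $\sigma$, very strong sources contribute about $D_{\alpha,\beta}/2$ to the numerator of (3), which corresponds to the ratio $1/2$. Sources of intermediate strength may contribute more, and weak ones contribute strictly less. Condition (5) lets the weak sources compensate for the intermediate ones.

**Lemma 5.** *There are absolute constants $c_1,C_1,x_0>0$ such that every $\alpha\in(0,3/4]$ has an admissible $\beta$ with $D:=D_{\alpha,\beta}\ge1/6$ and, for $x=\alpha\gamma$,*
$$\log G_{\alpha,\beta}(\gamma)-\frac D2\le\begin{cases}-c_1,&x\le x_0,\\ C_1x^{-1/2},&x>x_0.\end{cases}$$

*Proof.* **Case $\alpha<10^{-3}$.** Take $\beta=1$, so that $D>4$. The integral factorizes:
$$G=\alpha^{-1/2}\,j(x)\,\mathbb E\,\psi\Big(1+\frac Z{\sqrt{2\gamma}}\Big),\qquad j(x)=\sqrt{\frac x\pi}\int_{-\pi}^\pi\exp\big(-2x(1-\cos\theta)\big)d\theta .$$
Here $Z$ is standard normal, and $\psi(\rho)=\rho\exp(-1/\rho)\mathbf 1_{\rho>0}$ is 1-Lipschitz. Hence
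$$G\exp(-D/2)\le j(x)\Big(1+3\sqrt{\alpha/(\pi x)}\Big).$$
Since $j(x)\le2\sqrt{\pi x}$, the right side is at most $2\sqrt{\pi x}+0.19$. Laplace's method gives $j(x)=1+O(1/x)$ at infinity. These two facts prove both bounds.

**Case $10^{-3}\le\alpha\le3/4$.** Take $1-\beta=\min(2\alpha,\alpha+\frac14)$, which gives $\beta=0$ at $\alpha=3/4$. Then $D$ is smallest at $\alpha=1/2$, where it equals $\log2-\frac12>\frac16$.

We have $Q\ge\rho^2-2\rho$, and so
$$G\le2\int_0^\infty z\exp(-z^2+2\sqrt\gamma\,z)\,dz.$$
This is bounded for bounded $\gamma$, and tends to $1<\exp(1/12)$ as $\gamma\to0$. That proves the first bound.

For large $\gamma$, let $Q_*=|(\rho-\frac12)\exp(i\theta)-\frac12|^2$. Direct expansion gives
$$Q=\begin{cases}Q_*+(2\alpha-\frac12)\rho(1-\cos\theta),&\alpha\ge1/4,\\ 4\alpha Q_*+(1-4\alpha)(1-\rho)^2,&\alpha\le1/4.\end{cases}$$
Thus $Q\ge Q_*/250$. The function $Q_*$ vanishes only at $(\rho,\theta)=(1,0)$ and $(0,\pi)$, and grows quadratically away from these points.

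Because of the factor $\rho$ in the integrand, a neighborhood of $(0,\pi)$ contributes $O(\gamma^{-1/2})$ to $G$. Near $(1,0)$, we have $Q=(1-\rho)^2+\alpha\theta^2$ up to cubic terms. Laplace's method gives, uniformly over this compact range of $\alpha$,
$$G=\alpha^{-1/2}\exp(-\beta)+O(\gamma^{-1/2})=\exp(D/2)+O(\gamma^{-1/2}).\qquad∎$$

*Proof of Theorem 2.* Fix $\sigma$ and $\alpha$, take $\beta$ from Lemma 5, and put $F_j=F(2^jx_0\sigma^2/\alpha)$. By (5) and induction,
$$F_{j+1}-F_j\le c_\star F_j+\Delta\le(1+c_\star)^j(c_\star F_0+\Delta).$$
Let $C_2=7C_1x_0^{-1/2}$ and $c_\star=\min(1/5,\,c_1/C_2)$. By Lemma 5,
$$\begin{aligned}\mathbb E\log G_{\alpha,\beta}(B^2/\sigma^2)-\frac D2&\le-c_1F_0+C_1x_0^{-1/2}\sum_{j\ge0}2^{-j/2}(F_{j+1}-F_j)\\&\le-c_1F_0+C_2(c_\star F_0+\Delta)\ \le\ C_2\Delta .\end{aligned}$$
Dividing by $D\ge1/6$ proves the theorem with $C_\star=6C_2$. ∎

### C. Proof of Corollary 1

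By Taylor's formula, a curvature step lowers $f$ by at least $c^3/(3L^2)$. A coordinate step lowers it by at least $\|g\|^2/(2KL)$. Since $0\le f\le\frac12(3\|b\|+\|y\|)^2$, the number of iterations is polynomial. Bound (4) applies to the output.

Let $n=0$. At a coordinate step, (4) gives $f\le\frac92C^2\|g\|^2$. The step therefore multiplies $f$ by at most $1-1/(9KLC^2)$. Since $\|g\|^2\le18f$, coordinate steps cease once $f\le\varepsilon^2/18$. ∎

### D. Proof of Theorem 3

Let $V=\ker A$. The space $U=(\mathrm{Re}\,V)^\perp\subset\mathbb R^K$ is uniformly distributed, of dimension $d=2M-K$. We may write it as the range of a standard Gaussian matrix $\Gamma\in\mathbb R^{K\times d}$.

Let $\Phi$ be the normal distribution function, and put $N(x)=K^{-1}\sum_k\Phi(xb_k)-\frac12$. This function is odd, and concave on $[0,\infty)$.

Fix an absolute $\eta<1/6$ so small that, w.h.p., every set of at most $116\eta K$ columns of $A$ has smallest singular value at least $1/2$. Apply the Vapnik–Chervonenkis bound [12] for half-spaces to the independent points $(\Gamma_{k,:},b_k)$. Its symmetrization proof does not need identical distributions. W.h.p., for all unit $\xi$ and all real $x$,
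$$\Big|\tfrac1K\#\{k:(\Gamma\xi)_k\le xb_k\}-\tfrac12-N(x)\Big|\le C\sqrt{(d+1)/K}+o(1). \tag{18}$$
Choose $\delta_1\in(\frac12,\frac12+\eta)$ so that the right side is eventually at most $\eta$ whenever $\delta<\delta_1$.

We claim that $0$ belongs to the convex set
$$\{\,2b\circ\mathrm{Re}\,v+\mathrm{diag}\,Z\ :\ v\in V,\ Z\succeq0,\ \mathrm{range}\,Z=V\,\}.$$
Otherwise, separation gives a real vector $\lambda\ne0$ such that $\lambda\circ b\in U$ and
$$\sum_k\lambda_k|v_k|^2\ge0\qquad\text{for all }v\in V. \tag{19}$$
Rescale so that $\lambda\circ b=\Gamma\xi$ with $\|\xi\|=1$, and choose $x>0$ with $N(x)=3\eta$. Let
$$S_0=\{k:-37x<\lambda_k\le x\},\qquad S_1=\{k:\lambda_k\le-37x\}.$$
By (18), $|S_0\cup S_1|\ge(\frac12+2\eta)K>M$. By (18) and concavity, $|S_0|\le(38N(x)+2\eta)K=116\eta K$.

Hence some nonzero $v\in V$ is supported on $S_0\cup S_1$. From $Av_{S_0}=-Av_{S_1}$ we get $\|v_{S_0}\|\le6\|v_{S_1}\|$. Therefore
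$$\sum_k\lambda_k|v_k|^2\le(36-37)\,x\,\|v_{S_1}\|^2<0,$$
which contradicts (19). This proves the claim.

Take $(v,Z)$ with $2b\circ\mathrm{Re}\,v+\mathrm{diag}\,Z=0$, and put $s=b+tv$. For small $t>0$ we have $tZ-t^2vv^*\succeq0$. So
$$X=\begin{pmatrix}ss^*+tZ-t^2vv^*&s\\ s^*&1\end{pmatrix}$$
is feasible for PhUnLift and has cost zero. Since $Z\ne0$, we have $v\ne0$. Since $A$ is injective on $\mathbb R^K$, the vector $v$ is not real. The phases of $s$ thus differ from those of $s_0=b$. ∎

## References

[1] A. Deleforge and Y. Traonmilin, "Phase unmixing: Multichannel source separation with magnitude constraints," *ICASSP*, 2017. arXiv:1609.09744.

[2] J. Tranter, N. D. Sidiropoulos, X. Fu, and A. Swami, "Fast unit-modulus least squares with applications in beamforming," *IEEE Trans. Signal Process.*, 2017.

[3] T. Vu, R. Raich, and X. Fu, "On local linear convergence of projected gradient descent for unit-modulus least squares," arXiv:2206.10832.

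[4] J. Sun, Q. Qu, and J. Wright, "A geometric analysis of phase retrieval," *Found. Comput. Math.*, 2018.

[5] N. Boumal, "Nonconvex phase synchronization," *SIAM J. Optim.*, 2016.

[6] A. Maillard, G. Ben Arous, and G. Biroli, "Landscape complexity for the empirical risk of generalized linear models," *MSML*, 2020.

[7] K. Asgari, A. Montanari, and B. Saeed, "Local minima of the empirical risk in high dimension: General theorems and convex examples," arXiv:2502.01953.

[8] A. Maillard, T. Bonnaire, and G. Biroli, "Topological exploration of high-dimensional empirical risk landscapes: General approach, and applications to phase retrieval," arXiv:2602.17779.

[9] B. Huang and M. Sellke, "Strong topological trivialization of multi-species spherical spin glasses," arXiv:2308.09677.

[10] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, 2014.

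[11] J. S. Erkelens, R. C. Hendriks, R. Heusdens, and J. Jensen, "Minimum mean-square error estimation of discrete Fourier coefficients with generalized Gamma priors," *IEEE Trans. Audio, Speech, Lang. Process.*, 2007.

[12] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[13] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, 1995.

[14] A. Guionnet and O. Zeitouni, "Concentration of the spectral measure for large matrices," *Electron. Commun. Probab.*, 2000.

[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.
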